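# Geometry Evolution in Deep Networks: The Role of Depth, Width and Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Movahedi, Orvieto and Moosavi-Dezfooli summarize the input geometry of an architecture by a matrix $G$, and its initial change under training by a matrix $\Delta$. For two models with one hidden layer they state that $\Delta$ aligns with $GSG$, where $S$ is the data covariance, and they conjecture this for every architecture. We determine $\Delta$ for ReLU, leaky ReLU and linear networks of any depth, with convolutions and average pooling, at finite width and for arbitrary data. The correct law replaces $G$ by a *cross geometry* between the probe and each training sample. Its error is $O(1/n+1/d)$ for width $n$ and first-layer patch size $d$. This rate is optimal, and its constant is independent of the image size. For ReLU MLPs we find the leading error term at every depth. It gives a necessary and sufficient condition for alignment with $S$, which corrects the one-layer statement. Finally, we refute the $GSG$ conjecture. For convolutional networks with global average pooling on large images, the correlation tends to one on nonnegative images of non-vanishing brightness, and to zero on every centered dataset of low rank.

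## 1 Introduction

An architecture makes some input directions easier to learn than others. Movahedi et al. (2025) describe this preference through the *average geometry* $G$, the second moment of the input gradient, and the *average geometry evolution* $\Delta$. Their Theorem 3.1 states that, for a ReLU MLP with one hidden layer, $\Delta$ aligns with the data covariance $S$ as the width $n$ and the input dimension $D$ grow. Their Theorem 3.2 gives alignment with $GSG$ for a *linear* convolutional network with one hidden layer and global average pooling. Their Conjecture 1 extends the second formula to all networks.

Two examples show what a general theorem has to account for. First, take one hidden ReLU layer with $n=D$ and equal weight variances, and train on half of the standard basis vectors. We will see that the correlation between $-\Delta$ and $S$ tends to about $0.886$, not to $1$. Second, train a deep convolutional ReLU network with global average pooling on one large image whose pixels are half zeros and half ones. The correlation between $-\Delta$ and $GSG$ tends to $1$. After $1/2$ is subtracted from each pixel, it tends to $0$. This leads to the question:

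*Which law governs $\Delta$ in a deep nonlinear network, and how accurate is it at finite size?*

We show that each training sample contributes a rank-one matrix, up to a small error. The matrix is obtained by passing the sample through the correlation between the input gradient at that sample and the input gradient at a random probe. This correlation equals $G$ in a linear network, but not in general.

**Related Works.** The closest work is Movahedi et al. (2025). We use their definitions, their patch-matrix description of convolution, and their observation that a symmetric readout removes the labels. We know of no later theorem on $\Delta$. The eigenvectors of $G$ were introduced as neural anisotropy directions by Ortiz-Jiménez et al. (2020), and Floros et al. (2025) study an analogue for score-based models.

Our layer recursions are relatives of the tangent kernel recursions of Jacot et al. (2018) and Arora et al. (2019), and use the Gaussian integrals of Cho & Saul (2009). Conditioning on one layer at a time is standard in finite-width theory. For fully connected networks, finite-width corrections and approximation rates appear in Hanin & Nica (2020), Favaro et al. (2023) and Nica & Ortmann (2026). Here we need second-order accuracy for a product of input and parameter derivatives, uniformly in the data, the input dimension and the number of spatial positions.

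**Contributions.**

- We extend both one-layer theorems to deep nonlinear networks with convolution and pooling. The result covers squared and cross-entropy loss and has an optimal non-asymptotic error (Theorem 3.2).
- For ReLU MLPs of any depth, we compute the angle between $-\Delta$ and $S$, including its leading constant (Theorem 3.1).
- We prove the $GSG$ conjecture for a class of deep convolutional networks on nonnegative images. For the same networks on centered data, we show that it fails at every training time (Theorem 4.1).

Proofs are in App. A.1, and limitations are discussed in App. A.2.

## 2 The Input Geometry of a Deep Network

### 2.1 Notations

A network $f_\theta:\mathbb R^D\to\mathbb R$ is trained by gradient flow on $\sum_{\mu=1}^m\ell(f_\theta(x_\mu),y_\mu)$. The SSE loss is $\ell(f,y)=(f-y)^2/2$, and primes on $\ell$ are derivatives in $f$. The probe $x\sim\mathcal N(0,I_D)$ is independent of $\theta$. We assume the data are not all zero, and put
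$$S=\sum_\mu x_\mu x_\mu^\top,\qquad r_S=\frac{(\operatorname{tr}S)^2}{\|S\|_F^2}\in[1,D].$$
The number $r_S$ is the effective rank of the data. For matrices, $\langle\cdot,\cdot\rangle$, $\angle$ and $\operatorname{Corr}=\cos\angle$ refer to the Frobenius inner product. An angle involving a zero vector or matrix is set to $\pi/2$.

The activation is
$$\sigma(t)=\alpha t+\beta|t|,\qquad \alpha^2+\beta^2=1,\quad\beta\ge0.$$
Up to scale, this includes ReLU ($\alpha=\beta$), leaky ReLU and the identity ($\beta=0$). As in Movahedi et al., derivatives are computed by the chain rule with $\sigma''=0$. We take $\sigma'(t)=\alpha+\beta\operatorname{sgn}t$, with $\operatorname{sgn}0=0$. Unless stated otherwise, constants depend only on the depth $L$ and on $\beta$.

### 2.2 Definitions

> **Definition 2.1** (Movahedi et al., 2025). The average geometry and its evolution at time $t$ are
> $$G^t=\mathbb E_{x,\theta_t}\big[\nabla_xf\,\nabla_xf^\top\big],\qquad \Delta^t=\mathbb E_{x,\theta_t}\big[(\nabla^2_{x,\theta}f\,\dot\theta)\nabla_xf^\top+\nabla_xf(\nabla^2_{x,\theta}f\,\dot\theta)^\top\big].$$
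> We write $G=G^0$ and $\Delta=\Delta^0$.

Next we specify the architectures. Each layer has finitely many positions, indexed by $p$ and $q$.

> **Definition 2.2.** A *pooled network* with $L$ hidden layers is given by nonzero patch matrices $M_p\in\mathbb R^{D\times d_0}$ and entrywise nonnegative wiring matrices $T^l_s$, through
> $$b^1_p(x)=M_p^\top x,\qquad a^l_p=\frac{\sigma(W^lb^l_p)}{\sqrt{n_l}},\qquad b^{l+1}_p=\mathcal T^l_p[a^l]:=\Big(\sum_qT^l_s(p,q)\,a^l_q\Big)_s .$$
> The blocks indexed by $s$ are stacked vertically, and $W^l$ has $n_l$ rows. Layer $L+1$ has one position, and $f_\theta=W^{L+1}b^{L+1}$. At initialization, all entries of all $W^l$ are independent $\mathcal N(0,1)$. The trained parameters are $\theta^l=\eta_l^{-1/2}W^l$, with $\eta_l>0$.

The index $s$ lists the offsets of a filter. The definition covers dense layers, flattening, convolutions with any stride and padding, and local or global average pooling after any layer. An MLP has $M=I$ and $T^l=1$.

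Layer $l$ has initial variance $1/\eta_l$. By homogeneity, every choice of layer variances has this form up to a positive factor in $f$, which can be absorbed in $T^L$. Under SSE this factor only rescales $G$ and $\Delta$. We set
$$\lambda=\sum_{l=1}^{L+1}\eta_l,\qquad n=\min_{l\le L}n_l,\qquad d=\min_p\frac{\|M_p\|_F^2}{\|M_p\|_{\rm op}^2},\qquad \epsilon^2=\begin{cases}1/n+1/d,&\beta>0,\\ 1/n,&\beta=0.\end{cases}$$
For an ordinary convolution, $d$ is the least number of input coordinates in a patch. For an MLP, $d=D$.

> **Definition 2.3.** The *cross geometry* at $z\in\mathbb R^D$ is
> $$\Gamma(z)=\mathbb E_{x,\theta_0}\big[\nabla_xf_\theta(x)\,\nabla_xf_\theta(z)^\top\big].$$
> The *envelope* of $u\in\mathbb R^D$ is given by $r^1_p(u)=\|M_p^\top u\|$ and
> $$r^{l+1}_p=\big\|\mathcal T^l_p[r^l]\big\|. \tag{1}$$
> We write $|u|_{\mathcal F}=r^{L+1}(u)$.

Since the wiring is nonnegative, $|\cdot|_{\mathcal F}$ is a seminorm. For an MLP it is the Euclidean norm. For $\beta>0$ it measures the size of the output at initialization: Lemmas A.2 and A.3 give $\mathbb E f_\theta(u)^2\asymp|u|_{\mathcal F}^2$.

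## 3 Changes in the Geometry at Initialization

We begin with MLPs, where symmetry permits a very precise answer, and then treat all pooled networks.

### 3.1 Deep isotropic model

The answer involves the usual ReLU correlation sequence. Let $\varphi_1=\pi/2$, and define $\varphi_l\in(0,\pi/2]$ by
$$\rho_l=\cos\varphi_l,\qquad\chi_l=1-\frac{\varphi_l}{\pi},\qquad\rho_{l+1}=\chi_l\rho_l+\frac{\sin\varphi_l}{\pi}.$$
Put $P_j=\prod_{l=j}^L\chi_l$, with $P_{L+1}=1$, and $v_l=2(\chi_l+\rho_l\sin\varphi_l/\pi-\rho_{l+1}^2)$. For $2\le j\le L+1$, define the positive constants
$$\gamma_j=\frac{P_j\rho_j\rho_{L+1}}{P_1^2},\qquad\gamma_j'=2(j-1)\gamma_j+\frac1{P_1^2}\sum_{l<j}P_{l+1}^2v_l.$$

**Theorem 3.1.** *Consider a ReLU MLP with $L$ hidden layers of width $n$ and the SSE loss. If $n,D\ge C$, there are numbers $a,\tau>0$, independent of the data, such that every dataset satisfies*
$$\Delta=-a\big(S+\tau\operatorname{tr}(S)\,I\big),\qquad \tan\angle(-\Delta,S)=\frac{\tau\sqrt{r_S(D-r_S)}}{1+\tau r_S}. \tag{2}$$
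*With no restriction on the ratio of $n$ to $D$,*
$$\tau=\big(1+O(\epsilon)\big)\sum_{j=2}^{L+1}\frac{\eta_j}{\lambda}\Big(\frac{\gamma_j}{D}+\frac{\gamma'_j}{n}\Big). \tag{3}$$
*The averages of $\gamma_j$ and $\gamma_j'$ over $j$ are of order $L^6$ and $L^7$, respectively, with absolute constants.*

Rotation invariance gives the form (2). To find $\tau$, we follow a direction orthogonal to a sample through the network. Its overlap with the sample's features is, to leading order, a sum of martingale increments. The probe contributes variance of order $1/D$, and each layer contributes variance of order $1/n$. The proof is in App. A.1.2.

The theorem decides when alignment holds. Fix $L$, let $n,D\to\infty$, and suppose $r_S\le D/2$. By (2), the correlation tends to $1$ exactly when $\tau^2r_SD\to0$. There are two main cases.

- If the layer variances are comparable, then $\tau\asymp1/n+1/D$. Alignment holds **if and only if** $r_S=o(\min\{D,n^2/D\})$.
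- Under fan-in initialization, $\eta_1\asymp D$ and $\eta_j\asymp n$ for $j\ge2$, so $\tau\asymp1/D$. Alignment holds **if and only if** $r_S=o(D)$.

For $L=1$ and equal variances, (3) gives $\tau\sim2/n+2/(\pi^2D)$. With $n=D$ and $r_S=D/2$, the tangent tends to $(1+\pi^{-2})/(2+\pi^{-2})$. This is the first example of the introduction. With one sample and $n=o(\sqrt D)$, the correlation tends to $0$.

Thus Theorem 3.1 of Movahedi et al. needs an additional hypothesis. Its rate $O(1/(n\sqrt D))$ also needs correction, since an error remains as $n\to\infty$ at fixed $D$. Its conclusion does hold for boundedly many samples when $n\gg\sqrt D$.

### 3.2 Geometry, data and architecture with nonlinearity and pooling

Our main result is the following.

**Theorem 3.2.** *Consider any pooled network and any dataset. Let $\ell$ be twice continuously differentiable in its first argument, with $|\ell''|\le1$. If $\beta=0$, let $\ell$ be the SSE loss. Put $h_\mu=\mathbb E\,\ell''(f_\theta(x_\mu),y_\mu)$. Then*
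$$\Delta=-2\lambda\sum_{\mu=1}^mh_\mu\,\Gamma(x_\mu)\,x_\mu x_\mu^\top\,\Gamma(x_\mu)^\top+\mathcal E, \tag{4}$$
*where, for all $u,v\in\mathbb R^D$,*
$$|u^\top\mathcal Ev|\le C\lambda\,\epsilon^2\,|u|_{\mathcal F}\,|v|_{\mathcal F}\sum_{\mu=1}^m|x_\mu|_{\mathcal F}^2. \tag{5}$$
*The constant $C$ depends only on $L$ and $\beta$. For ReLU, the order $\epsilon^2=1/n+1/d$ is optimal at every depth.*

For SSE we have $h_\mu=1$. Binary cross-entropy is also covered, and its weights $h_\mu$ do not depend on the labels. There is no non-degeneracy assumption on the data. The constant does not depend on the image size, the filter sizes or the pooling windows.

The leading term can be computed by a recursion. For a sample $z$, let $\bar\chi^l$ be the matrix of gate correlations
$$\bar\chi^l_{pq}=\mathbb E\big[\sigma'(w^\top b^l_p(x))\,\sigma'(w^\top b^l_q(z))\big],$$
where $w^\top$ is a row of $W^l$. With $\odot$ the entrywise product, define $A(z)$ by
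$$\Phi_l(H)=\sum_sT^l_s(\bar\chi^l\odot H)T_s^{l\top},\qquad u^\top A(z)v=\Phi_L\circ\dots\circ\Phi_1\big((u^\top M_pM_q^\top v)_{pq}\big). \tag{6}$$
The proof shows that (4) and (5) also hold with $A$ in place of $\Gamma$. Setting every $\bar\chi^l_{pq}=1$ gives $G_{\rm lin}$, the average geometry of the linear network with the same wiring.

**Corollary 3.3.** *Under SSE, the following hold with an error $\mathcal E$ satisfying (5).*

1. *Every linear pooled network, of any depth, has $\Delta=-2\lambda\,GSG+\mathcal E$, with $\epsilon^2=1/n$.*
2. *Every pooled network with one hidden layer has $\Delta=-2\lambda\alpha^4\,G_{\rm lin}SG_{\rm lin}+\mathcal E$.*

The first part extends Theorem 3.2 of Movahedi et al. to every depth at the same rate. The second shows that, when ReLU is added to their model, the covariance is filtered by the geometry of the *linear* network.

We sketch the proof of Theorem 3.2. Averaging over the readout turns the contribution of a layer into a product of two overlaps between the probe and the sample. Both fluctuate by $O(\epsilon)$, and both have mean $u^\top A(z)z+O(\epsilon^2)$. Their product therefore has the claimed mean up to $O(\epsilon^2)$. The main difficulty is uniformity, because pooling could cancel the features and make the gates unstable. For $\beta>0$ this cannot happen: the activations have positive mean and the wiring is nonnegative. Details are in Apps. A.1.1 and A.1.3.

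## 4 Consequences for the Geometric Invariance Hypothesis

We now ask whether $GSG$ still approximates $\Delta$ in a deep convolutional network.

Consider single-channel images on a torus $\mathbb Z_{D_1}\times\mathbb Z_{D_2}$ with $D$ pixels. Call a pooled ReLU network *circular* if:

- the positions of every hidden layer are the points of the torus;
- $M_p^\top x=(x_{p+i})_{i\in\mathcal I}$ for a fixed set $\mathcal I$ of $d$ offsets;
- for $l<L$, the matrices $T^l_s$ are nonzero and $T_s^l(p,q)$ depends only on $p-q$;
- $T^L$ is global average pooling.

Let $\mathcal R$ be a rectangle of $R$ pixels such that every pixel wired to $a^L_p$ lies in $p+\mathcal R$. Thus $R$ is the size of the receptive field.

**Theorem 4.1.** *Consider a circular network with $D\ge32R$.*

*(a) Suppose $\mathbf 1^\top x_\mu=0$ for all $\mu$, and let $\Pi$ be the orthogonal projection onto the range of $GSG$. For any widths, loss and labels, and at every time $t$ at which $\Delta^t$ exists,*
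$$\|\Delta^t\Pi\|_F\le\sqrt{\frac{32R\operatorname{rank}S}{D}}\;\|\Delta^t\|_F,\qquad|\operatorname{Corr}(\Delta^t,GSG)|\le\sqrt{\frac{32R\operatorname{rank}S}{D}}.$$
*The same bounds hold with $G^t$ in place of $\Delta^t$.*

*(b) Suppose the loss is SSE, all pixels are nonnegative, and $\mathbf 1^\top S\mathbf 1\ge\omega D\operatorname{tr}S$ for some $\omega>0$. If $n,d\ge C/\omega$, then*
$$\operatorname{Corr}(-\Delta,GSG)\ge1-\frac{CR^3}{\omega^2D}.$$

Part (b) proves Conjecture 1 of Movahedi et al. for these networks on large nonnegative images, at a fixed width and filter size. Part (a) refutes the conjecture in general. The failure is not caused by vanishing matrices: $G$ is invertible, and under SSE, $\Delta\ne0$ for generic layer variances (App. A.1.4).

Their Conjecture 2, the geometric invariance hypothesis, places the top eigenspace of $\Delta^t$ inside that of $GSG$. By part (a), this inclusion fails whenever "top" means retaining a fixed share of the Frobenius norm. Part (a) does not address the weaker assertion that the geometry changes slowly along directions in which $G$ is small.

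## 5 Conclusion and Future Work

In a deep pooled network, the initial change of geometry is the data covariance filtered, sample by sample, through the cross geometry. The optimal error is $1/n+1/d$. The formula $GSG$ is the linear case of this law, and in a nonlinear network its accuracy can depend entirely on whether the images are centered. Natural next steps are identity skip connections, normalization and attention, and a positive law at later training times.

## A Appendix

### A.1 Proof of theorems

#### A.1.1 Lemmas

**Conventions.** Fix a sample $z$ and a direction $u$. Abbreviate
$$b^l_p=b^l_p(x),\qquad\dot b^l_p=\partial_ub^l_p(x),\qquad c^l_q=b^l_q(z),\qquad\vartheta^l_{pq}=\angle(b^l_p,c^l_q).$$
Write $\hat b=b/\|b\|$, with $\hat0=0$. Let $\varrho$ solve (1) from $\varrho^1_p=\|M_p\|_F$. Let $\mathcal H_l$ be the $\sigma$-field generated by $x,W^1,\dots,W^{l-1}$.

The pre-activations are piecewise polynomial in $(x,\theta)$, so their signs are locally constant outside a null set. Chain-rule derivatives are therefore true derivatives almost surely at initialization.

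For a random variable $V$ and a deterministic scale $\mathsf s\ge0$, the notation $V=O(\mathsf s)$ means $\|V\|_{L^k}\le C_k\mathsf s$ for every $k\ge2$. Here $C_k$ depends only on $k,L,\beta$. For deterministic $v$, write $V\doteq v\ [\mathsf s]$ if
$$|v|\le C\mathsf s,\qquad V-v=O(\epsilon\mathsf s),\qquad|\mathbb EV-v|\le C\epsilon^2\mathsf s.$$
These relations can be added, in which case the scales add and the constants are unchanged. They can also be multiplied, in which case the scales multiply. No independence is needed: apply Hölder's inequality to
$$VV'-vv'=v(V'-v')+v'(V-v)+(V-v)(V'-v').$$
For two nonnegative solutions $r,r'$ of (1), Cauchy–Schwarz in $s$ gives
$$\sum_{s,p',q'}T^l_s(p,p')T^l_s(q,q')\,r^l_{p'}r'^l_{q'}\le r^{l+1}_pr'^{l+1}_q. \tag{7}$$
This inequality keeps the constants independent of the wiring.

We use three standard facts, for $k\ge2$.

- **(F1)** A locally Lipschitz function $F$ of polynomial growth of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_{L^k}\le C_k\big\|\|\nabla F\|\big\|_{L^k}$ (Pisier, 1986).
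- **(F2)** If $W$ is a standard Gaussian matrix with $N$ rows and $K$ is fixed, then $\|WK\|_F=O(\sqrt N\|K\|_F)$ and $\|WK\|_{\rm op}=O(\sqrt N\|K\|_{\rm op}+\|K\|_F)$. This follows from Chevet's inequality (Vershynin, 2018, Section 8.7) and (F1).
- **(F3)** An average of $N$ independent copies of $V$ is within $C_kN^{-1/2}\|V\|_{L^k}$ of its mean in $L^k$ (the Marcinkiewicz–Zygmund inequality).

**Lemma A.1.** *Let $w$ be a standard Gaussian vector and $\vartheta=\angle(b,c)$. Put $\nu=2\beta^2/\pi$ and $\chi(\vartheta)=1-\nu\vartheta\in[-1,1]$. Then*
$$\mathbb E[\sigma'(w^\top b)\sigma'(w^\top c)]=\chi(\vartheta),\qquad\mathbb E[\sigma'(w^\top b)\sigma(w^\top c)w]=\chi(\vartheta)c+\nu\sin\vartheta\,\|c\|\hat b. \tag{8}$$
*If $F(w)$ depends only on the projection of $w$ onto a subspace of dimension at most two, then every square matrix $B$ satisfies*
$$\big|\mathbb E[F\,w^\top Bw]-\mathbb E[F]\operatorname{tr}B\big|\le2\|F\|_{L^2}\|B\|_{\rm op}. \tag{9}$$

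**Proof.** The first identity follows from $\mathbb E[\operatorname{sgn}(w^\top b)\operatorname{sgn}(w^\top c)]=1-2\vartheta/\pi$. The arc-cosine formula (Cho & Saul, 2009) gives
$$\mathbb E[\sigma(w^\top b)\sigma(w^\top c)]=b^\top c+\nu\|b\|\|c\|(\sin\vartheta-\vartheta\cos\vartheta).$$
Differentiating in $b\neq0$ gives the second identity. For $b=0$, both sides equal $\alpha^2c$.

For (9), let $P$ be the projection. The conditional mean of $w^\top Bw-\operatorname{tr}B$ given $Pw$ is $w^\top PBPw-\operatorname{tr}(PBP)$. Its variance is at most $2\|PBP\|_F^2\le4\|B\|_{\rm op}^2$. Now apply Cauchy–Schwarz. ∎

Let $\mathsf D^l_q(x')=\operatorname{diag}\sigma'(W^lb^l_q(x'))$. A family of random matrices $(K^l_p)_{l\ge l_0}$ is *carried by* $x'\in\{x,z\}$ if $K^{l_0}$ is $\mathcal H_{l_0}$-measurable and
$$K^{l+1}_p=\mathcal T^l_p\Big[\big(n_l^{-1/2}\,\mathsf D^l_q(x')W^lK^l_q\big)_q\Big].$$
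For a solution $r$ of (1), the family has *size* $(r,\delta)$ at layer $l$ if $\|K^l_p\|_F=O(r^l_p)$ and $\|K^l_p\|_{\rm op}=O(\delta r^l_p)$ for all $p$.

**Lemma A.2.** *If $\delta\ge n^{-1/2}$, a carried family of size $(r,\delta)$ at its first layer has that size at all later layers. In particular:*

1. *$b,\dot b,c$ have sizes $(\varrho,1)$, $(r(u),1)$, $(r(z),1)$.*
2. *Their Jacobians with respect to any $W^j$, $j\le L$, have the same envelopes, with $\delta=n^{-1/2}$.*
3. *$\partial b/\partial x$ has size $(\varrho,(1/n+1/d)^{1/2})$.*

**Proof.** For either matrix norm, the squared norm of a vertical stack is at most the sum of the squared norms of its blocks. Minkowski's inequality then gives, for $k\ge2$ and random matrices $B_q$,
$$\Big\|\,\|\mathcal T^l_p[B]\|\,\Big\|_{L^k}\le\Big\|\mathcal T^l_p\Big[\big(\big\|\|B_q\|\big\|_{L^k}\big)_q\Big]\Big\|. \tag{10}$$
Combine this with $\|\mathsf D^l_q\|_{\rm op}\le\sqrt2$ and with (F2), conditionally on $\mathcal H_l$. The Frobenius norm at layer $l+1$ is $O(r^{l+1}_p)$, and the operator norm is $O((\delta+n^{-1/2})r^{l+1}_p)$. This proves the first assertion.

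The listed families are carried, by the chain rule and $\sigma(t)=\sigma'(t)t$. Those in items 1 and 3 start from $M_p^\top x$, $M_p^\top u$, $M_p^\top z$ and $M_p^\top$, which have the stated sizes. Those in item 2 start at layer $j+1$, from $\mathcal T^j_p$ applied to the matrices $n_j^{-1/2}\mathsf D^j_q\otimes v_q^\top$, where $v_q$ is $b^j_q$, $\dot b^j_q$ or $c^j_q$. Such a matrix has Frobenius norm at most $\sqrt2\|v_q\|$ and operator norm at most $\sqrt{2/n}\|v_q\|$. Apply (10). ∎

**Lemma A.3.** *Let $\beta>0$ and $2\kappa=(\beta\sqrt{2/\pi})^{L+1}$. Then $\mathbb E\|b^l_p\|\ge2\kappa\varrho^l_p$ and $\mathbb E\|c^l_q\|\ge2\kappa r^l_q(z)$. Moreover:*

1. *$\|c^l_q\|\doteq\mathbb E\|c^l_q\|\ [r^l_q(z)]$, and $\mathbb P(\|b^l_p\|<\kappa\varrho^l_p)\le C_k\epsilon^k$ for every $k$.*
2. *Suppose both envelopes are positive, and let $\Omega=(b^l_p/\varrho^l_p,\,c^l_q/r^l_q(z))$. If $|F|\le C$ and $F$ is $C$-Lipschitz on $\{(b,c):\|b\|,\|c\|\ge\kappa\}$, then $F(\Omega)\doteq\mathbb EF(\Omega)\ [1]$.*
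3. *$\chi(\vartheta^l_{pq})\doteq\bar\chi^l_{pq}\ [1]$ and $\sin\vartheta^l_{pq}\doteq\mathbb E\sin\vartheta^l_{pq}\ [1]$.*

**Proof.** Project each block of $b^{l+1}_p$ onto the unit vector $\mathbf 1/\sqrt{n_l}$. We have $\mathbb E[\mathbf 1^\top a^l_q]/\sqrt{n_l}=\beta\sqrt{2/\pi}\,\mathbb E\|b^l_q\|$, so Jensen's inequality gives
$$\mathbb E\|b^{l+1}_p\|\ge\beta\sqrt{2/\pi}\,\big\|\mathcal T^l_p[(\mathbb E\|b^l_q\|)_q]\big\|.$$
The same holds for $c$. At layer one, $\|c^1_q\|=r^1_q(z)$. Also $\mathbb E\|M_p^\top x\|\ge\sqrt{2/\pi}\|M_p\|_F$, by Jensen's inequality applied to the absolute coordinates in a singular basis. Since the wiring is nonnegative, induction proves the lower bounds.

If an envelope is zero, the corresponding vector vanishes and the claims about it are trivial. Otherwise, Lemma A.2 shows that the Jacobian of $\Omega$ with respect to $(x,W^1,\dots,W^{l-1})$ has operator norm $O(\epsilon)$. By (F1), every globally $C$-Lipschitz function of $\Omega$ is within $O(\epsilon)$ of its mean. Apply this to the two norms and use Markov's inequality. This proves item 1, and shows that $\Omega$ leaves the set in item 2 with probability at most $C_k\epsilon^k$.

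For item 2, extend $F$ from that set to a bounded, globally Lipschitz function $\tilde F$, by McShane extension and truncation. Then $F(\Omega)-\tilde F(\Omega)=O(\epsilon)$ by the probability bound, and $\tilde F(\Omega)$ is within $O(\epsilon)$ of its mean.

Item 3 follows because the angle is bounded and is $C/\kappa$-Lipschitz on that set, and because $\mathbb E\chi(\vartheta^l_{pq})=\bar\chi^l_{pq}$ by (8). ∎

**Lemma A.4.** *If $\beta>0$, then $Y^l_p:=\langle\dot b^l_p,\hat b^l_p\rangle\doteq0\ [r^l_p(u)]$.*

**Proof.** The map $(x,W^1)\mapsto(-x,-W^1)$ preserves the law. It negates $b^1$ and fixes $\dot b^1$. For $l\ge2$, it fixes $b^l$ and negates $\dot b^l$. Hence $\mathbb EY^l_p=0$.

We prove by induction that $Y^l_{pq}:=\langle\dot b^l_p,b^l_q\rangle=O(\epsilon r^l_p(u)\varrho^l_q)$. At any layer, this bound implies $Y^l_p=O(\epsilon r^l_p(u))$. Indeed, $Y_p^l=0$ if $\varrho_p^l=0$, and otherwise Lemma A.3 applies to
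$$|Y^l_p|\le\frac{|Y^l_{pp}|}{\kappa\varrho^l_p}+\|\dot b^l_p\|\,\mathbf 1\{\|b^l_p\|<\kappa\varrho^l_p\}.$$

At layer one, $Y^1_{pq}$ is a centered Gaussian with standard deviation at most $\|M_q\|_{\rm op}r^1_p(u)\le d^{-1/2}\varrho^1_qr^1_p(u)$.

Given $\mathcal H_l$, the overlap $\langle\partial_ua^l_p(x),a^l_q(x)\rangle$ is an average over the independent rows of $W^l$. By (8), its conditional mean is at most $|Y^l_{pq}|+\|b^l_q\||Y^l_p|$ in absolute value. By (F3) and Lemma A.2, its deviation from that mean is $O(n^{-1/2}r^l_p(u)\varrho^l_q)$. Summing over the wiring with (7) completes the induction. ∎

**Lemma A.5.** *Let $X^l_{pq}=\langle\dot b^l_p,c^l_q\rangle$, and define $\bar X^1=X^1$ and $\bar X^{l+1}=\Phi_l(\bar X^l)$.*

1. *$X^l_{pq}\doteq\bar X^l_{pq}\ [r^l_p(u)r^l_q(z)]$.*
2. *Let $K$ and $K'$ be carried by $x$ and $z$, with sizes $(r,n^{-1/2})$ and $(r',n^{-1/2})$. If $\langle K^l_p,K'^l_q\rangle\doteq H_{pq}\ [r^l_pr'^l_q]$ for all $p,q$, then $\langle K^{l+1}_p,K'^{l+1}_q\rangle\doteq\Phi_l(H)_{pq}\ [r^{l+1}_pr'^{l+1}_q]$.*
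3. *For $j\le L$, put $\dot J_j=\partial\dot b^{L+1}/\partial W^j$, $J_j=\partial c^{L+1}/\partial W^j$ and $Z_j=\langle\dot J_j,J_j\rangle$. Put $Z_{L+1}=X^{L+1}$. Then, for every $j\le L+1$,*
$$Z_j\doteq u^\top A(z)z\quad[\,|u|_{\mathcal F}|z|_{\mathcal F}].$$

**Proof.** *Item 1.* The claim is trivial for $l=1$. By (8), the conditional mean of $\langle\partial_ua^l_p(x),a^l_q(z)\rangle$ given $\mathcal H_l$ is
$$\chi(\vartheta^l_{pq})X^l_{pq}+\nu\sin\vartheta^l_{pq}\,\|c^l_q\|\,Y^l_p. \tag{11}$$
For $\beta>0$, Lemmas A.3 and A.4 and the product rule show that (11) is $\doteq\bar\chi^l_{pq}\bar X^l_{pq}$ at scale $r^l_p(u)r^l_q(z)$. For $\beta=0$ this holds directly, since $\chi=1$ and $\nu=0$. The deviation from the conditional mean is centered, so it is $\doteq0$ at the same scale by (F3). Sum with (7).

*Item 2.* Put $B=K^l_pK_q'^{l\top}$. Before the wiring is applied, the new overlap is
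$$\frac1{n_l}\sum_i\sigma'(w_i^\top b^l_p)\,\sigma'(w_i^\top c^l_q)\,w_i^\top Bw_i,$$
where $w_i^\top$ are the rows of $W^l$. By (8) and (9), its conditional mean is within $4\|B\|_{\rm op}=O(r^l_pr'^l_q/n)$ of $\chi(\vartheta^l_{pq})\operatorname{tr}B$. The conditional mean is therefore $\doteq\bar\chi^l_{pq}H_{pq}$. Each summand has conditional $L^k$ norm at most $C_k\|K^l_p\|_F\|K'^l_q\|_F$, so the deviation is $\doteq0$ by (F3). Sum with (7).

*Item 3.* For $j=L+1$, this is item 1 together with (6). For $j\le L$, the Jacobians of $\partial_ua^j_p(x)$ and $a^j_q(z)$ with respect to $W^j$ have inner product
$$X^j_{pq}\cdot\frac1{n_j}\sum_i\sigma'(w_i^\top b^j_p)\sigma'(w_i^\top c^j_q).$$
By item 1, (8), (F3) and Lemma A.3, this is $\doteq\bar\chi^j_{pq}\bar X^j_{pq}$. Hence the overlaps of the Jacobians at layer $j+1$ are $\doteq\bar X^{j+1}_{pq}$. Lemma A.2 lets us apply item 2 at every later layer. ∎

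Put $N_j=\langle\nabla_{W^j}f(z),\nabla_{W^j}\partial_uf(x)\rangle$. Gradient flow on $\theta^j$ moves $W^j$ with learning rate $\eta_j$, so
$$u^\top\Delta u=-2\sum_\mu\sum_{j=1}^{L+1}\eta_j\,\mathbb E\big[\ell'(f(z),y_\mu)\,\partial_uf(x)\,N_j\big]\Big|_{z=x_\mu}. \tag{12}$$

**Lemma A.6.** *Under the hypotheses of Theorem 3.2, with $h=\mathbb E\,\ell''(f(z),y)$, every $j\le L+1$ satisfies*
$$\mathbb E\big[\ell'(f(z),y)\,\partial_uf(x)\,N_j\big]=h\,(u^\top A(z)z)^2+O\big(\epsilon^2|u|_{\mathcal F}^2|z|_{\mathcal F}^2\big).$$

**Proof.** Write $w^\top=W^{L+1}$, $c=c^{L+1}$ and $\dot b=\dot b^{L+1}$. Then $f(z)=w^\top c$ and $\partial_uf(x)=w^\top\dot b$. Also $N_{L+1}=X^{L+1}$, and $N_j=w^\top\dot J_jJ_j^\top w$ for $j\le L$. If $|z|_{\mathcal F}=0$, all $N_j$ vanish, so assume $|z|_{\mathcal F}>0$.

Each $N_j$ is even in $w$. We may therefore replace $\ell'(t,y)$ by $\phi(t)=\ell'(t,y)-\ell'(0,y)$, which satisfies $|\phi(t)|\le|t|$. Gaussian integration by parts gives
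$$\mathbb E_w[\phi(w^\top c)\,w^\top\dot b]=\psi(\|c\|)X^{L+1},\qquad\psi(t):=\mathbb E_{g\sim\mathcal N(0,1)}\ell''(tg,y).$$
By (9), for $j\le L$,
$$\Big|\mathbb E_w[\phi(w^\top c)\,w^\top\dot b\,N_j]-\psi(\|c\|)X^{L+1}Z_j\Big|\le4\|c\|\|\dot b\|\,\|\dot J_jJ_j^\top\|_{\rm op}. \tag{13}$$
For $j=L+1$ the left side is zero. By Lemma A.2, the right side is $O(|u|_{\mathcal F}^2|z|_{\mathcal F}^2/n)$.

For SSE, $\psi=1$. In general $|\psi|\le1$, and differentiating the Gaussian density gives $|\psi'(t)|\le\sqrt2/t$. Thus $t\mapsto\psi(|z|_{\mathcal F}t)$ is $\sqrt2/\kappa$-Lipschitz on $[\kappa,\infty)$, and Lemma A.3 gives $\psi(\|c\|)\doteq h\ [1]$. The product rule and Lemma A.5 now give
$$\psi(\|c\|)X^{L+1}Z_j\doteq h\,(u^\top A(z)z)^2\quad[\,|u|_{\mathcal F}^2|z|_{\mathcal F}^2].$$
Taking expectations proves the lemma. ∎

#### A.1.2 Proof for Theorem 3.1

There is one position per layer, so we drop $p$ and $q$. Here $\sigma(t)=\sqrt2\max(t,0)$ and $\nu=1/\pi$.

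**Symmetry.** The labels drop out of (12), as in Lemma A.6. Hence $\Delta=-2\sum_\mu\Psi(x_\mu)$, where $\Psi(z)$ is the symmetric matrix with
$$u^\top\Psi(z)u=\sum_j\eta_j\,\mathbb E[f(z)\,\partial_uf(x)\,N_j].$$
We have $\Psi(Oz)=O\Psi(z)O^\top$ for orthogonal $O$, and $\Psi(tz)=t^2\Psi(z)$ for $t\ge0$. Therefore
$$\Psi(z)=a_1zz^\top+a_0\|z\|^2I$$
for constants $a_0,a_1$. We show below that both are positive. The first formula in (2) then holds with $a=2a_1$ and $\tau=a_0/a_1$.

For the second formula, normalize $\|S\|_F=1$. Then $\operatorname{tr}S=\sqrt{r_S}$ and $I=\sqrt{r_S}\,S+I_\perp$, where $I_\perp\perp S$ and $\|I_\perp\|_F^2=D-r_S$. So $S+\tau\operatorname{tr}(S)I=(1+\tau r_S)S+\tau\sqrt{r_S}\,I_\perp$, which gives the tangent.

**Gram matrices.** Take orthonormal $u$ and $z$, so that $a_0=u^\top\Psi(z)u$. Let $Q^l$ be the Gram matrix of $(b^l/\sqrt D,c^l,\dot b^l)$. We claim that
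$$Q^l=Q^*_l+O(\epsilon),\qquad Q_l^*=\begin{pmatrix}1&\rho_l&0\\\rho_l&1&0\\0&0&1\end{pmatrix}. \tag{14}$$
For standard Gaussians $g,g'$ of correlation $\rho_l<1$, (8) gives $\rho_{l+1}=\mathbb E\sigma(g)\sigma(g')\in(0,1)$. Thus every $Q_l^*$ is nonsingular.

The Gaussian expectation of a polynomially bounded measurable function is smooth in the covariance near a nonsingular matrix, and has polynomial growth globally. Consequently, if (14) holds at layer $l$, replacing $Q^l$ by $Q^*_l$ in such an expectation changes it by $O(\epsilon)$.

The claim is clear for $l=1$. Given $\mathcal H_l$, the matrix $Q^{l+1}$ averages $n$ independent outer products of $(\sigma(g),\sigma(g'),\sigma'(g)\dot g)$, where $(g,g',\dot g)\sim\mathcal N(0,Q^l)$. Under covariance $Q^*_l$, the mean of this outer product is $Q^*_{l+1}$. The preceding observation and (F3) prove (14).

The angle is a bounded function of $Q^l$ that is smooth near $Q^*_l$. Hence $\vartheta^l=\varphi_l+O(\epsilon)$ and $\bar\chi^l=\chi_l+O(\epsilon)$. Since $A(z)=\prod_l\bar\chi^l\cdot I$, Lemma A.6 in the directions $u$ and $z$ gives
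$$a_0=O(\lambda\epsilon^2),\qquad a_1=\lambda P_1^2(1+O(\epsilon)). \tag{15}$$

**Reduction of $a_0$.** For $j\le L$, let $U_j(x')$ be the final member of the family carried by $x'$ that starts at layer $j+1$ from $n^{-1/2}\mathsf D^j(x')$. These families have size $(1,n^{-1/2})$. Their initial overlap is $\doteq\bar\chi^j\ [1]$, so item 2 of Lemma A.5 gives $\langle U_j(x),U_j(z)\rangle=P_j+O(\epsilon)$.

We have $\dot J_j=U_j(x)\otimes\dot b^{j\top}$ and $J_j=U_j(z)\otimes c^{j\top}$. Therefore
$$\dot J_jJ_j^\top=X^j\,U_j(x)U_j(z)^\top.$$
By (14), $X^j=O(\epsilon)$. The right side of (13) is thus $O(\epsilon^3)$, and $Z_j=P_jX^j+O(\epsilon^2)$. Also $X^1=u^\top z=0$, so $N_1=0$ exactly. It follows that
$$a_0=\sum_{j=2}^{L+1}\eta_j\big(P_j\,\mathbb E[X^{L+1}X^j]+O(\epsilon^3)\big). \tag{16}$$

**The covariance of the overlaps.** Put
$$\tilde Y^l=\langle\dot b^l,b^l\rangle/\sqrt D,\qquad V^l=X^l-\rho_l\tilde Y^l.$$
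By Lemma A.4 and (14), $Y^l-\tilde Y^l=Y^l(1-\|b^l\|/\sqrt D)=O(\epsilon^2)$. Equations (8) and (11) then give
$$\mathbb E[\tilde Y^{l+1}\mid\mathcal H_l]=\tilde Y^l,\qquad\mathbb E[X^{l+1}\mid\mathcal H_l]=\chi_lX^l+\frac{\sin\varphi_l}\pi\tilde Y^l+O(\epsilon^2).$$
By the recursion for $\rho_l$, this implies $\mathbb E[V^{l+1}\mid\mathcal H_l]=\chi_lV^l+O(\epsilon^2)$.

Let $\zeta^l$ and $\xi^l$ be the deviations of $\tilde Y^{l+1}$ and $V^{l+1}$ from their conditional means. Since $V^1=0$ and $\tilde Y^1=u^\top x/\sqrt D$, iteration yields
$$X^j=\rho_j\Big(\frac{u^\top x}{\sqrt D}+\sum_{l<j}\zeta^l\Big)+\sum_{l<j}\frac{P_{l+1}}{P_j}\xi^l+O(\epsilon^2). \tag{17}$$
The pairs $(\zeta^l,\xi^l)$ are martingale differences of size $O(n^{-1/2})$. They are uncorrelated across layers and with $u^\top x$. The conditional covariance of the $l$-th pair is $1/n$ times the covariance of
$$\dot g\,\sigma'(g)\,\big(\sigma(g),\ \sigma(g')-\rho_{l+1}\sigma(g)\big),\qquad(g,g',\dot g)\sim\mathcal N(0,Q^l).$$

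Under $Q^*_l$, the variable $\dot g$ is independent of $(g,g')$. We have $\sigma'(g)^2\sigma(g)=2\sigma(g)$, and (8) gives
$$\mathbb E[\sigma'(g)^2\sigma(g')^2]=2\,\mathbb E[\sigma'(g)\sigma(g')g']=2\Big(\chi_l+\frac{\rho_l\sin\varphi_l}\pi\Big).$$
So the covariance under $Q^*_l$ is $\operatorname{diag}(2,v_l)$, and $0\le v_l\le2$. By (14), the covariance of $(\zeta^l,\xi^l)$ is $(\operatorname{diag}(2,v_l)+O(\epsilon))/n$. Substituting in (17),
$$\mathbb E[X^{L+1}X^j]=\rho_j\rho_{L+1}\Big(\frac1D+\frac{2(j-1)}n\Big)+\frac1{nP_j}\sum_{l<j}P_{l+1}^2v_l+O(\epsilon^3).$$

The $j$-th term of (16) is therefore $\eta_jP_1^2(\gamma_j/D+\gamma'_j/n+O(\epsilon^3))$. The constants $\gamma_j,\gamma_j'$ are positive and depend only on $j$ and $L$, so the relative error is $O(\epsilon)$. Together with (15), this proves that $a_0,a_1>0$ for $n,D\ge C$, and proves (3).

**Dependence on depth.** Constants in this step are absolute. The decay of $\varphi_l$ is known (Hayou et al., 2019), and we include the short derivation. From
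$$\cos\varphi_{l+1}-\cos\varphi_l=(\sin\varphi_l-\varphi_l\cos\varphi_l)/\pi>0$$
we get $\varphi_l\downarrow0$ and $\varphi_{l+1}=\varphi_l-\varphi_l^2/(3\pi)+O(\varphi_l^3)$. Hence $1/\varphi_{l+1}-1/\varphi_l\to1/(3\pi)$, so $\varphi_l\asymp1/l$. The same expansion gives $\chi_l=(\varphi_{l+1}/\varphi_l)^3(1+O(l^{-2}))$, and taking products gives $P_j\asymp(j/L)^3$.

Since $1/\pi\le\rho_j\le1$ for $j\ge2$, we obtain $\gamma_j\asymp j^3L^3$. Also $0\le\gamma_j'-2(j-1)\gamma_j\le Cj^7$. Averaging over $j$ gives the orders $L^6$ and $L^7$. ∎

#### A.1.3 Proof for Theorem 3.2 and Corollary 3.3

Equation (12) and Lemma A.6 give (4) and (5) for $v=u$, with $A$ in place of $\Gamma$. Homogeneity gives $\nabla_xf(z)^\top z=f(z)$. By Lemma A.5,
$$u^\top\Gamma(z)z=\mathbb E[\partial_uf(x)f(z)]=\mathbb EX^{L+1}=u^\top A(z)z+O(\epsilon^2|u|_{\mathcal F}|z|_{\mathcal F}). \tag{18}$$
By (7), $|u^\top A(z)z|\le|u|_{\mathcal F}|z|_{\mathcal F}$. We may therefore replace $A$ by $\Gamma$ within the stated error.

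The matrix $\mathcal E$ is symmetric. If $|u^\top\mathcal Eu|\le K|u|_{\mathcal F}^2$ for all $u$, polarization at $tu$ and $v/t$ gives
$$|u^\top\mathcal Ev|\le\tfrac K2\big(t|u|_{\mathcal F}+|v|_{\mathcal F}/t\big)^2\qquad(t>0).$$
The infimum over $t$ is $2K|u|_{\mathcal F}|v|_{\mathcal F}$, which proves (5).

For optimality, take a ReLU MLP with equal variances, one unit sample $z$, and a unit vector $u\perp z$. Rotation invariance makes $\Gamma(z)z$ parallel to $z$. By App. A.1.2,
$$|u^\top\mathcal Eu|=2a_0\asymp\lambda(1/n+1/d)\qquad\text{for all }n,d\ge C.$$

For the corollary, if $\beta=0$ then $\nabla_xf$ does not depend on the input, so $\Gamma(z)=G$. For any $\beta$, the symmetry $x\mapsto-x$ gives $\mathbb E\vartheta^1_{pq}=\pi/2$, so $\bar\chi^1_{pq}=\alpha^2$. When $L=1$, this gives $A(z)=\alpha^2G_{\rm lin}$. ∎

#### A.1.4 Proof for Theorem 4.1

Let $\mathcal B=\mathcal R+\mathcal R-\mathcal R-\mathcal R$, so that $|\mathcal B|\le16R\le D/2$. Call a symmetric matrix $H$ *local* if
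$$H=c_0\mathbf 1\mathbf 1^\top+B,\qquad B_{ij}=\mathsf b(i-j),\qquad\operatorname{supp}\mathsf b\subseteq\mathcal B.$$
A local matrix has $\mathbf 1$ as an eigenvector. Minimizing over $c_0$ gives $\|H\|_F^2\ge(D-|\mathcal B|)\|\mathsf b\|_2^2$, and hence
$$\|B\|_{\rm op}\le\|\mathsf b\|_1\le4\sqrt R\,\|\mathsf b\|_2\le\sqrt{32R/D}\,\|H\|_F. \tag{19}$$

The matrices $G^t$ and $\Delta^t$ are local. To see this, fix $\theta$ and $\dot\theta$. The output has the form $\sum_pF_\theta((x_{p+i})_{i\in\mathcal R})$. The $i$-th coordinates of $\nabla_xf$ and $\nabla^2_{x,\theta}f\,\dot\theta$ are thus translates of fixed functions, and involve only pixels in $i+\mathcal R-\mathcal R$. The probe pixels are i.i.d., so the mean of a product of coordinates $i$ and $j$ depends only on $i-j$. For $i-j\notin\mathcal B$ the factors are independent, so this mean is constant. Averaging over $(\theta,\dot\theta)$ preserves both properties.

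**Part (a).** The matrix $G$ preserves $\mathbf 1^\perp$, so the range of $\Pi$ lies in $\mathbf 1^\perp$. For any local $H$,
$$\|H\Pi\|_F=\|B\Pi\|_F\le\sqrt{\operatorname{rank}S}\,\|B\|_{\rm op}.$$
Now (19) gives the first inequality. The second follows from $\langle H,GSG\rangle=\langle H\Pi,GSG\rangle$ and Cauchy–Schwarz.

**Non-vanishing.** If $u^\top Gu=0$, then for almost every $\theta$ the Lipschitz function $f_\theta$ is constant along $u$. Thus $f_\theta(u)=f_\theta(0)=0$, and Lemma A.3 gives $|u|_{\mathcal F}=0$. In a circular network every pixel is wired to the output, so $u=0$. Hence $G$ is invertible.

Under SSE, (12) is linear in $(\eta_j)$, and the coefficient of $\eta_{L+1}$ in $\Delta$ is
$$-2\sum_\mu\mathbb E[\nabla_xk_\mu\nabla_xk_\mu^\top],\qquad k_\mu(x)=\langle b^{L+1}(x),b^{L+1}(x_\mu)\rangle.$$
For $x_\mu\ne0$, we have $k_\mu(0)=0<k_\mu(x_\mu)$ with positive probability. So this coefficient is nonzero, and $\Delta\ne0$ for $(\eta_j)$ outside a proper linear subspace.

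**Part (b).** Rescale the wiring so that $\sum_s(\sum_qT^l_s(p,q))^2=1$ in every layer. This leaves the correlation unchanged. Put $e=\mathbf 1/\sqrt D$ and $\Lambda=d/D$, and let $\delta_i$ be the standard basis vectors. The hypothesis reads $e^\top Se\ge\omega\operatorname{tr}S$, so $\omega\le1$. We may assume $R^3\le D$, since otherwise the claim is trivial.

Young's convolution inequality gives $\sum_pr^L_p(u)^2\le\sum_pr^1_p(u)^2=d\|u\|^2$. Also $|u|_{\mathcal F}=D^{-1}\sum_pr^L_p(u)$, and at most $R$ of the numbers $r^L_p(\delta_i)$ are nonzero. Therefore
$$|u|_{\mathcal F}^2\le\Lambda\|u\|^2,\qquad|\delta_i|_{\mathcal F}^2\le\Lambda R/D.$$
Theorem 3.2, Lemma A.2 and the identity $u^\top Gu=\mathbb E\|\dot b^{L+1}\|^2$ now give
$$\max_{ij}|\Delta_{ij}|\le C\lambda\Lambda^2\operatorname{tr}(S)\,\frac RD,\qquad\max_{ij}|G_{ij}|\le C\Lambda\frac RD.$$
For a local $H$, put $H_\perp=H-(e^\top He)ee^\top=(I-ee^\top)B(I-ee^\top)$. The number $c_0$ is an entry of $H$, so $\|\mathsf b\|_\infty\le2\max_{ij}|H_{ij}|$. It follows that
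$$\|\Delta_\perp\|_F\le C\lambda\Lambda^2\operatorname{tr}(S)\frac{R^{3/2}}{\sqrt D},\qquad\|G_\perp\|_{\rm op}\le C\Lambda\frac{R^2}D. \tag{20}$$

Next we bound the components along $e$ from below. The linear network is shift invariant, so $G_{\rm lin}$ is a multiple of $ee^\top$. Evaluating (6) at $u=v=e$ gives $G_{\rm lin}=\Lambda ee^\top$.

We have $\bar\chi^1_{pq}=1/2$. For $l\ge2$ the vectors $b^l_p,c^l_q$ are entrywise nonnegative, so $\vartheta^l_{pq}\le\pi/2$ and $\bar\chi^l_{pq}\ge1/2$. For nonnegative $z$, all terms of (6) at $u=e$, $v=z$ are nonnegative. Thus
$$e^\top A(z)z\ge2^{-L}e^\top G_{\rm lin}z=2^{-L}\Lambda\,e^\top z.$$
Theorem 3.2, in its form with $A$, gives for $n,d\ge C/\omega$
$$-e^\top\Delta e\ge2\lambda\Lambda^2(4^{-L}\omega-C\epsilon^2)\operatorname{tr}S\ge4^{-L}\lambda\Lambda^2\omega\operatorname{tr}S. \tag{21}$$
By Cauchy–Schwarz, (18) and Lemma A.2,
$$g_0:=e^\top Ge\ge\frac{\big(\mathbb E[\partial_ef(x)f(e)]\big)^2}{\mathbb Ef(e)^2}\ge\frac\Lambda C.$$
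Expanding $G=g_0ee^\top+G_\perp$ and using (20) with $R^2\le D$, we obtain
$$\big\|GSG-g_0^2(e^\top Se)\,ee^\top\big\|_F\le Cg_0^2\frac{R^2}D\operatorname{tr}S. \tag{22}$$

If $t>0$ and $\|H-t\,ee^\top\|_F\le\delta t$ for a nonzero $H$, then $\big\|H/\|H\|_F-ee^\top\big\|_F\le2\delta$. By (20)–(22), the normalizations of $-\Delta$ and $GSG$ are both within $CR^{3/2}/(\omega\sqrt D)$ of $ee^\top$. One minus their correlation is half their squared distance, which proves (b). ∎

### A.2 Limitations

Theorems 3.1, 3.2 and 4.1(b) concern initialization. Only Theorem 4.1(a) covers later times. Our networks have Gaussian weights and no biases, identity skip connections, max pooling, normalization or attention. We do not track how the error constants depend on $L$, so the orders $L^6$ and $L^7$ describe the leading coefficients in (3) and not a joint limit of depth and width.

We use the same $\Delta$ as Movahedi et al., with $\sigma''=0$. For a nonlinear activation this omits the motion of the kinks, so $\Delta$ need not equal the derivative of $t\mapsto G^t$. Finally, Theorem 4.1(a) is informative when $R\operatorname{rank}S\ll D$. The CIFAR experiments of Movahedi et al. lie outside this regime, and our counterexample does not contradict their measurements.
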